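# Prediction error matrix under joint overfitting of periodic components and lags in multivariate harmonic regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the estimated prediction error matrix can fall when $r$ superfluous periodic components and an autoregression of growing order $p$ are fitted to $N$ observations of a $d$-dimensional Gaussian autoregressive process. For Fourier frequencies, the largest reduction of $N\log\det$ of this matrix is asymptotically
$$\max\{2r\log(N/r),\ 2dNp\log\sec(\pi r/N)\},$$
uniformly in $r$. The second term is close to $\pi^2dpr^2/N$ and cannot be explained by counting parameters. It arises because the periodic components create a spectral gap, which the autoregression then exploits. For unrestricted frequencies we show that this interaction has the same order. As an application, we find the sharp threshold on the number of candidate periodicities beyond which a BIC-type criterion is inconsistent.

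2010 *Mathematics Subject Classification.* 62M10, 62M20, 62H12.
*Key words and phrases.* Harmonic regression, prediction error matrix, overfitting, information criterion, logarithmic capacity.

## 1 Introduction

Observed time series often contain both deterministic cycles and serially dependent noise. A standard description of such data is the $d$-dimensional harmonic regression model
$$Y_t=\mu+\sum_{j=1}^{r_0}\{\alpha_j\cos(t\theta_j)+\beta_j\sin(t\theta_j)\}+X_t,\qquad t=1,\dots,N,\tag{1.1}$$
where $\theta_j\in(0,\pi)$ and $\{X_t\}$ is an unobserved stationary process. Since $r_0$ is unknown, one removes $r$ fitted periodic components, fits a vector autoregression (VAR) of order $p$ to the residuals, and compares the resulting prediction error matrices.

The comparison is usually made by an information criterion. Quinn (1989) and Wang (1993) proposed consistent criteria for the number of sinusoids, and Kavalieris and Hannan (1994) combined the sinusoids with an autoregressive approximation of the noise. Sagawa et al. (2026) treated multivariate and functional series. They add Fourier frequencies one at a time, charge $\kappa\log N/N$ for each, and stop when the criterion first fails to decrease. Sagawa (2026) studied the effect of a periodic component on the prediction error matrix of a long VAR. That paper tabulated a measure of fit over $(r,p)$ and warned that increasing both orders may lead to overfitting. As far as we know, the amount of overfitting when both orders grow has not been determined.

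We therefore ask: *how much can $r$ superfluous periodic components reduce the prediction error matrix of a VAR($p$)?* In regression with white noise, the best $r$ Fourier frequencies improve twice the log-likelihood by about $2r\log(N/r)$. This is the familiar cost of subset selection (e.g. Birgé and Massart (2007)). One might expect the same answer for a VAR, independently of $p$. We show that this expectation is correct up to $r\sim2N\log p/(\pi^2dp)$ and false beyond that point.

The reason is that removing adjacent frequencies leaves a gap in the spectrum of the residuals. Rosenblatt (1957) proved that the prediction error of a process with a spectral gap decays exponentially in $p$. Babayan and Ginovyan (2022) survey the extensions in terms of logarithmic capacity. Those results concern a given population spectrum. Here the gap may shrink with $N$, and the frequencies and the filter are both chosen from the data. The effect is also related to the spurious dynamics caused by detrending (Nelson and Kang (1981)) and by incidental parameters (Nickell (1981)).

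Our contribution has three parts. First, we obtain the exact first-order size of the overfitting for Fourier frequencies, from $r=1$ up to $r$ proportional to $N$. Second, we bound it for unrestricted frequencies, without a separation condition. Third, we derive the consistency threshold of the associated information criterion. The lag order may grow almost as fast as $N^{1/2}$, which includes the range $p=o(N^{1/4})$ of Sagawa (2026).

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\preceq$ for the Loewner order, and $L$ for the lag operator. The symbol $\int f$ denotes the average of $f$ over the unit circle, and "w.h.p." means with probability tending to one.

Section 2 defines the prediction error matrices and gives a deterministic inequality. Section 3 states the main results, and Section 4 applies them to order selection. The proofs are collected in the appendices.

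## 2 Preliminary

We impose the following condition on the noise in (1.1).

**Assumption 2.1.** The process $\{X_t\}$ is the stationary solution of $A(L)X_t=U_t$, where $A(z)=I_d-\sum_{j=1}^{p_0}A_jz^j$ and $\det A(z)\neq0$ for $|z|\le1$. The $U_t$ are i.i.d. $N(0,\Xi)$ with $\Xi$ nonsingular. The quantities $d$, $A$ and $\Xi$ do not depend on $N$.

For a finite set $\Theta\subset(0,\pi)$, let $\mathcal S(\Theta)$ be the space of $\mathbb R^d$-valued sequences
$$s_t=\mu+\sum_{\theta\in\Theta}\{\alpha_\theta\cos(t\theta)+\beta_\theta\sin(t\theta)\}.$$
Let $\hat X_t(\Theta)$ be the residuals from the least squares fit of $\mathcal S(\Theta)$ to $Y_1,\dots,Y_N$.

Put $n=N-p$. All autoregressions are fitted by least squares over $t=p+1,\dots,N$. The prediction error matrix of a fit with residuals $e_t$ is $n^{-1}\sum_{t>p}e_te_t^\top$. We use three such matrices:

- $\hat\Sigma_X(p)$, from regressing the unobserved $X_t$ on its $p$ lags;
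- $\hat\Psi(\Theta,p)$, from regressing $\hat X_t(\Theta)$ on its $p$ lags;
- $\hat\Sigma(\Theta,p)$, from regressing $Y_t$ jointly on its $p$ lags and on $\mathcal S(\Theta)$.

Apart from the treatment of the mean and the initial values, the first two are the matrices considered by Sagawa (2026). Since matrix filters map $\mathcal S(\Theta)$ into itself,
$$\hat\Sigma(\Theta,p)\preceq\hat\Psi(\Theta,p).\tag{2.1}$$

Let $\mathbb F_N=\{2\pi k/N:0<k<N/2\}$ be the set of Fourier frequencies, and let $\Theta^{(r)}$ consist of its $r$ smallest elements. For $k$ modulo $N$, put $z_k=e^{-2\pi\mathrm ik/N}$. The discrete Fourier transform (DFT) of $x_1,\dots,x_N$ at $k$ is $N^{-1/2}\sum_tx_tz_k^t$.

The next inequality shows the effect of a spectral gap. It requires no stochastic assumption.

**Proposition 2.2.** Let $y_k$ be the DFT of arbitrary data $Y_1,\dots,Y_N$. Let $A(z)$ be any real matrix polynomial of degree at most $p_0<p$ with $A(0)=I_d$. If $\Theta^{(r)}\subset\Theta\subset\mathbb F_N$ and $0<\gamma\le\pi r/N$, then
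$$\hat\Psi(\Theta,p)\preceq\frac{(\cos\gamma)^{2(p-p_0)}}{n}\sum_{r<k<N-r}\frac{\sin^2(\pi k/N)}{\sin^2(\pi k/N)-\sin^2\gamma}\,A(z_k)y_ky_k^*A(z_k)^*.$$

The proof is in Appendix A.

## 3 Size of the overfitting

In this section $r_0=0$, so every fitted periodic component is superfluous. We measure the reduction of the prediction error matrix by
$$D(\Theta)=n\log\frac{\det\hat\Sigma_X(p)}{\det\hat\Psi(\Theta,p)},\qquad D_r=\max_{\Theta\subset\mathbb F_N,\ |\Theta|=r}D(\Theta).$$
We define $\bar D(\Theta)$ and $\bar D_r$ in the same way from $\hat\Sigma(\Theta,p)$. By (2.1), $D\le\bar D$.

**Assumption 3.1.** The order $p=p_N$ satisfies $p\to\infty$ and $p\log N/\sqrt N\to0$.

Put
$$\Lambda(r)=\max\Big\{2r\log\frac Nr,\ \ 2dNp\log\sec\frac{\pi r}N\Big\}.\tag{3.1}$$

**Theorem 3.2.** Suppose that Assumptions 2.1 and 3.1 hold, and fix $0<\rho<1/2$. Then
$$\max_{1\le r\le\rho N}\Big|\frac{D_r}{\Lambda(r)}-1\Big|\to0\quad\text{in probability}.$$
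The same holds for $\bar D_r$.

For $r=o(N)$, the second term of (3.1) is $(1+o(1))\pi^2dpr^2/N$. The two terms therefore cross at
$$r^*\sim\frac{2N\log p}{\pi^2dp}.$$
Below $r^*$, the maximum is attained to first order by the largest periodogram ordinates of the innovations. Above $r^*$, it is attained to first order by the fixed set $\Theta^{(r)}$, which does not depend on the data. No mixture of these choices does better.

In the second regime the matrix shrinks at the same exponential rate in every direction.

**Corollary 3.3.** Under the assumptions of Theorem 3.2, let $r=r_N\le\rho N$ be such that the second term in (3.1) is the larger. Then every eigenvalue $\nu$ of $\hat\Sigma_X(p)^{-1}\hat\Psi(\Theta^{(r)},p)$ satisfies
$$\log\nu=(1+o_P(1))\,2p\log\cos(\pi r/N).$$

Both results are proved in Appendix C. The main difficulty is the upper bound. The regressors can be nearly collinear, and the fitted filter can be exponentially large on part of the circle, so a quadratic expansion of the likelihood is unavailable. We show that the filter can be large essentially only at the removed frequencies. A capacity inequality then limits what it gains there.

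Allowing arbitrary frequencies, however close, does not increase the order of the interaction term.

**Theorem 3.4.** Suppose that Assumptions 2.1 and 3.1 hold. There are constants $c,C>0$, depending only on the law of $\{X_t\}$, such that w.h.p., for all $1\le r\le cN$,
$$\sup_{\Theta\subset(0,\pi),\ |\Theta|=r}\bar D(\Theta)\le C\Big(r\log N+\frac{pr^2}N\Big).$$

The proof is in Appendix D. By Theorem 3.2, this bound has the correct order when $r\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and also when $pr\ge N\log N$.

## 4 Selection of the number of periodicities

We now allow any fixed $r_0\ge0$. Consider the criterion
$$\varphi(r)=\min_{\Theta\subset\mathbb F_N,\ |\Theta|=r}\log\det\hat\Psi(\Theta,p)+\kappa r\frac{\log N}N,\qquad\kappa>0,$$
and let $\hat r$ minimize $\varphi$ over $0\le r\le R$.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 3.1 hold. In (1.1), let the pairs $(\alpha_j,\beta_j)$ be fixed and nonzero, and let $\theta_1,\dots,\theta_{r_0}$ be distinct elements of $\mathbb F_N$, possibly depending on $N$. Suppose that $R\to\infty$, $R/N\to0$, and
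$$\tau_N:=\frac{\pi^2d\,pR}{N\log N}\to\tau\in[0,\infty].$$

(i) If $\kappa>\max\{2,\tau\}$, then $\hat r=r_0$ w.h.p.

(ii) If $\kappa<2$, then $\hat r>r_0$ w.h.p.

(iii) If $\tau>\max\{2,\kappa\}$, then $\hat r/R\to1$ in probability.

The same holds with $\hat\Sigma(\Theta,p)$ in place of $\hat\Psi(\Theta,p)$.

The proof is in Appendix E. The critical penalty constant is thus $\max\{2,\tau\}$. For a given $\kappa>2$, the criterion changes from selecting the true model to selecting almost the largest one at
$$R\sim\frac{\kappa N\log N}{\pi^2dp}.$$
When $p/\log N\to\infty$, this happens while the number of fitted parameters is still $o(N)$.

**Remark 4.2.** Let $r_0=0$ and allow all frequencies in the definition of $\varphi$. By Theorem 3.4, the criterion is consistent if $\kappa>C(1+\tau)$. By Theorem 3.2, it is inconsistent if $\kappa<\max\{2,\tau\}$. For large $\kappa$, the threshold for $R$ therefore still has order $N\log N/p$.

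**Remark 4.3.** Theorem 4.1 concerns global minimization, so it does not contradict the consistency of the sequential algorithm of Sagawa et al. (2026). For the dimensions of the temperature data in Sagawa (2026), $N=730$ and $d=4$, the two terms of (3.1) cross near $r=25$ when $p=5$ and near $r=9$ when $p=20$. These figures evaluate the leading terms only; we have not assessed their finite-sample accuracy.

## 5 Conclusion

We determined the reduction of the prediction error matrix caused by superfluous periodic components in a long vector autoregression. Its size changes from the cost of subset selection to a term governed by the capacity of a circular arc. This gives an explicit limit on the number of periodicities that a BIC-type criterion can examine. For unrestricted frequencies we obtained the order of the interaction but not its constant. That constant, and upper bounds for non-Gaussian noise, remain open.

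## Appendix A. Proof of Proposition 2.2

For $\Theta\subset\mathbb F_N$, put $E(\Theta)=\{0\}\cup\{\pm k:2\pi k/N\in\Theta\}$, read modulo $N$. The DFT of $\hat X_t(\Theta)$ vanishes on $E(\Theta)$ and equals $y_k$ elsewhere.

Let $a$ be a real matrix polynomial of degree at most $p$ with $a(0)=I_d$. Least squares minimizes the residual matrix in the Loewner order. Adding the terms $t\le p$, with time read modulo $N$, and using Parseval's identity, we get
$$n\hat\Psi(\Theta,p)\preceq\sum_{k\notin E(\Theta)}a(z_k)y_ky_k^*a(z_k)^*.\tag{A.1}$$

We use the classical Chebyshev construction for an arc, which also underlies the Geronimus polynomials (see Simon (2005)). Let $q=p-p_0$ and $x=(w+w^{-1})/(2\cos\gamma)$. With the Chebyshev polynomials $\mathsf T_q$ and $\mathsf U_{q-1}$, define
$$g(w^2)=w^q\Big\{\mathsf T_q(x)+\frac{w^{-1}-w}{2\cos\gamma}\mathsf U_{q-1}(x)\Big\}.$$
By parity, $g$ is a real polynomial of degree at most $q$. Both Chebyshev polynomials have leading coefficient $2^{q-1}$, so $g(0)=(\cos\gamma)^{-q}$.

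Let $w=e^{\mathrm i\omega}$ with $\gamma<\omega<\pi-\gamma$, so that $|x|<1$. The identity $\mathsf T_q^2+(1-x^2)\mathsf U_{q-1}^2=1$ gives
$$|g(e^{\pm2\mathrm i\omega})|^2=1+\tan^2\gamma\;\mathsf U_{q-1}(x)^2\le1+\frac{\tan^2\gamma}{1-x^2}=\frac{\sin^2\omega}{\sin^2\omega-\sin^2\gamma}.$$
Now take $a=(\cos\gamma)^qgA$ in (A.1). □

## Appendix B. Auxiliary lemmas

In Appendices B–D we have $r_0=0$. By invariance we take $\mu=0$ and $\Xi=I_d$. Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. Uniform $o_P$ and $O_P$ statements refer to the supremum of the corresponding ratio.

We use three classical facts.

**(F1)** If $f$ is a continuous positive definite matrix function on the circle, its block Toeplitz matrix with $n$ block rows satisfies $\log\det T_n(f)\ge n\int\log\det f$. Indeed, $\det T_n(f)$ is a product of $n$ finite-past prediction error determinants, and each is at least $\exp\int\log\det f$ (Wiener and Masani (1957)).

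**(F2)** A compact subset $\mathcal K$ of the circle with arc-length measure $l$ has logarithmic capacity $\operatorname{cap}\mathcal K\ge\sin(l/4)$ (Ransford (1995), Section 5.3).

**(F3)** Let such a set have positive capacity and equilibrium measure $\mu_{\mathcal K}$. If a polynomial $g$ of degree at most $p$ satisfies $|g|\le1$ on $\mathcal K$, then for $|z|=1$,
$$\log^+|g(z)|\le p\Big\{\int_{\mathcal K}\log|z-w|\,d\mu_{\mathcal K}(w)-\log\operatorname{cap}\mathcal K\Big\}.$$
This is Bernstein's lemma (Ransford (1995), Section 5.5).

**Lemma B.1.** If $F\succeq0$ is a matrix trigonometric polynomial of degree at most $p$, then
$$n\int\log\det(I+F)\le\sum_{k=1}^N\log\det(I+F(z_k)).$$

*Proof.* The right side is the log-determinant of a block circulant matrix $\mathcal C\succeq I$. Since $n+p=N$, its leading $n$ block rows and columns form $T_n(I+F)$. The Schur complement of this submatrix is $\succeq I$, so $\det\mathcal C\ge\det T_n(I+F)$. Apply (F1). □

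**Lemma B.2.** Let $F\ge0$ be a scalar trigonometric polynomial of degree at most $p$. For $0<\sigma\le1$,
$$\max\log^+F\le2p\sigma+\sigma^{-1}\int\log^+F,\tag{B.1}$$
$$\sum_{k=1}^N\log^+F(z_k)\le N\int\log^+F+p\max\log^+F.\tag{B.2}$$
If $F(z_k)>1$ for at most $m$ indices $k$, and $m+p<N$, then
$$\int\log^+F\le2p\log\sec\frac{\pi(m+p)}{2N}.\tag{B.3}$$

*Proof.* We may assume that $F$ is not constant. By the Fejér–Riesz theorem, $F=|g|^2$, where $g$ has degree at most $p$ and no zeros in the open disc. Put $\varrho=(1-\sigma)/(1+\sigma)$. For $|z|=1\le|\zeta|$ we have $|z-\zeta|\le(1+\sigma)|\varrho z-\zeta|$, and hence $|g(z)|\le(1+\sigma)^p|g(\varrho z)|$. The Poisson kernel at radius $\varrho$ is at most $1/\sigma$. This proves (B.1).

Each set $\{F>e^v\}$ is either the circle or a union of at most $p$ open arcs. The number of points $z_k$ in it therefore differs from $N$ times its normalized measure by at most $p$. Integration over $0<v<\max\log^+F$ gives (B.2).

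Under the last hypothesis, the same count shows that $\mathcal K=\{F\le1\}$ has normalized measure at least $1-(m+p)/N$. By (F2), $\operatorname{cap}\mathcal K\ge\cos\{\pi(m+p)/(2N)\}$. Average (F3) over $z$. Since $\log|z-w|$ has average zero for $|w|=1$, we obtain (B.3). □

**Lemma B.3.** Let $1\le r\le N/5$ and $0<\varepsilon\le1$. Consider all matrices $(s_{p+1},\dots,s_N)$ of norm at most one with $s\in\mathcal S(\Theta)$ for some $\Theta\subset(0,\pi)$, $|\Theta|\le r$. They can be covered by $(N/\varepsilon)^{Cr}$ balls of radius $\varepsilon$.

*Proof.* Put $m=2r+1$, and let $J$ be the lower shift matrix on $\mathbb C^n$. For $w=(w_1,\dots,w_m)$ with $|w_i|=1$, let $V(w)$ consist of the vectors $x$ such that $\prod_i(I-w_iJ)x$ vanishes after its first $m$ coordinates. This space has dimension $m$. All rows of a given $s$ lie in one such space.

Choose $w'$ from a fixed grid of $(CN^2/\varepsilon)^m$ points, with $|w_i'|=1$ and $|w_i-w_i'|\le\varepsilon/(4N^2)$. The matrix
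$$T=\prod_i(I-w_i'J)^{-1}(I-w_iJ)=\prod_i\{I+(w_i'-w_i)J(I-w_i'J)^{-1}\}$$
maps $V(w)$ to $V(w')$. It satisfies $\|T-I\|_{\rm op}\le(1+\varepsilon/(4N))^m-1\le\varepsilon/2$. Cover the ball of radius two in each $V(w')^d$ by $(9/\varepsilon)^{2dm}$ balls of radius $\varepsilon/2$, and take the real parts of the centers. □

Let $U_t^\circ=A(L)X_t$, $1\le t\le N$, with time read modulo $N$. Thus $U_t^\circ=U_t$ for $t>p_0$. Let $\xi_k$ be the DFT of $X_t$, so that $\eta_k=A(z_k)\xi_k$ is the DFT of $U_t^\circ$.

Let $P^\circ$ be the law of $(X_1,\dots,X_N)$ under which the $U_t^\circ$ are i.i.d. $N(0,I_d)$. Under $P^\circ$, the $\eta_k$ with $0<k<N/2$ are independent with density $\pi^{-d}e^{-\|\eta\|^2}$ on $\mathbb C^d$.

**Lemma B.4.** We have $J_N:=\prod_k|\det A(z_k)|\to1$. Events that hold w.h.p. under $P^\circ$ also hold w.h.p. under the true law $P$.

*Proof.* If $\zeta_i$ are the zeros of $\det A$, then $J_N=\prod_i|1-\zeta_i^{-N}|\to1$. Let $f_0$ be the stationary density of $(X_1,\dots,X_{p_0})$ and $\phi$ the $N(0,I_d)$ density. Then
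$$\frac{dP}{dP^\circ}=\frac{f_0(X_1,\dots,X_{p_0})}{J_N\prod_{t\le p_0}\phi(U_t^\circ)},$$
which is tight under $P$. The claim follows from $P(\mathcal E)\le P(dP/dP^\circ>x)+xP^\circ(\mathcal E)$. □

In particular, $o_P$ and $O_P$ bounds transfer from $P^\circ$ to $P$. For $\Theta\subset\mathbb F_N$, put
$$W(\Theta)=\sum_{k\in E(\Theta)}\|\eta_k\|^2,\qquad W_r=\max_{|\Theta|=r}W(\Theta).$$

**Lemma B.5.** Uniformly in $1\le r<N/2$, we have $W_r\ge2r\log(N/r)-O_P(r)$. Uniformly in $1\le r\le\sqrt N$, we have $W_r=(1+o_P(1))\,2r\log(N/r)$.

*Proof.* Work under $P^\circ$. If $\eta_{k1}$ is the first coordinate of $\eta_k$, the variables $V_k=\exp(-|\eta_{k1}|^2)$, $0<k<N/2$, are i.i.d. uniform. The representation of uniform order statistics by exponential partial sums, together with the strong law, gives $\max_rNV_{(r)}/r=O_P(1)$. Since $W_r\ge-2r\log V_{(r)}$, the first claim follows.

For $|\Theta|=r$, the variable $W(\Theta)$ is $\chi^2_{d(2r+1)}$. Hence $\mathbb E^\circ e^{(1-\varepsilon)W(\Theta)/2}=\varepsilon^{-d(2r+1)/2}$. There are at most $(eN/r)^r$ such sets. The probability that
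$$(1-\varepsilon)W_r>2(1+\varepsilon)r\log(N/r)$$
for some $r\le\sqrt N$ is therefore at most $\sum_{r\ge1}(C_\varepsilon N^{-\varepsilon/2})^r\to0$. □

**Lemma B.6.** W.h.p., $\bar D(\Theta)\le Cr\log N$ for all $1\le r\le\sqrt N$ and all $\Theta\subset(0,\pi)$ with $|\Theta|\le r$. If also $\Theta\subset\mathbb F_N$, then both $D(\Theta)$ and $\bar D(\Theta)$ equal $W(\Theta)+o_P(r\log N)$, uniformly.

*Proof.* Let $\mathbf U=(U_{p+1},\dots,U_N)$, and let $\mathbf X(p)$ be the $dp\times n$ matrix of lags. Let $H$ be the projection onto its row space, $\hat{\mathbf U}=\mathbf U(I-H)$, and $\hat A(z)$ the VAR($p$) polynomial fitted to $X_t$.

The entries of $n^{-1}\mathbf X(p)\mathbf X(p)^\top$ have variance $O(1/N)$, and its mean is $\succeq cI$. Also $\mathbb E\|\mathbf U\mathbf X(p)^\top\|^2=O(Np)$. Since $p^2/N\to0$, it follows that $\hat\Sigma_X(p)\to I_d$ in probability and
$$\mathbf X(p)\mathbf X(p)^\top\succeq cNI\ \text{ w.h.p.},\qquad\|\mathbf UH\|^2=O_P(p),\qquad\max_{|z|=1}\|\hat A(z)-A(z)\|=O_P(p/\sqrt N).\tag{B.4}$$

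Let $\Pi$ project $\mathbb R^n$ onto the span of the trigonometric regressors of $\Theta$, including the constant. Each row $x$ of $\mathbf U$ or $\mathbf X(p)$ is Gaussian with covariance $\preceq CI$. Lemma B.3 with $d=1$ and $\varepsilon=1/N$, followed by a union bound, gives $\|x\Pi\|^2\le Cr\log N$ w.h.p., for all rows, $r$ and $\Theta$. By (B.4),
$$\|H\Pi\|_{\rm op}^2\le Cpr\log N/N=o(1),\qquad\|\mathbf UH\Pi\|^2=o_P(r\log N).\tag{B.5}$$

Let $\Pi'$ project onto the range of $(I-H)\Pi$. Then
$$n\hat\Sigma(\Theta,p)=n\hat\Sigma_X(p)-\hat{\mathbf U}\Pi'\hat{\mathbf U}^\top,$$
$$\|\hat{\mathbf U}\Pi'\|^2\le\frac{\|\hat{\mathbf U}\Pi\|^2}{1-\|H\Pi\|^2_{\rm op}}=\|\mathbf U\Pi\|^2+o_P(r\log N).\tag{B.6}$$
Thus $\bar D(\Theta)\le\|\mathbf U\Pi\|^2+o_P(r\log N)$, which proves the first claim.

Now let $\Theta\subset\mathbb F_N$. For $s\in\mathcal S(\Theta)$, write $\|s\|_N^2=\sum_{t=1}^N\|s_t\|^2$. Fourier inversion and the Cauchy–Schwarz inequality give
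$$\sum_{t\le p}\|s_t\|^2\le\frac{p(2r+1)}N\|s\|_N^2.\tag{B.7}$$
Since $\sum_{t\le p}\|U_t^\circ\|^2=O_P(p)$, we obtain
$$\sum_{t>p}s_t^\top U_t=\sum_{t=1}^Ns_t^\top U_t^\circ+o_P(\sqrt r)\|s\|_N.\tag{B.8}$$
Maximizing over $s$ shows that $\|\mathbf U\Pi\|^2=W(\Theta)+o_P(r\log N)$. This gives the required upper bound.

For the lower bound, let $S=X-\hat X(\Theta)$. The sequence $s=A(L)S$ is the projection of $U^\circ$ onto $\mathcal S(\Theta)$, so $\|s\|_N^2=W(\Theta)$. By (B.4), $\hat s=\hat A(L)S$ satisfies $\|\hat s-s\|_N=o_P(1)\|s\|_N$. Restrict $\hat s$ to $t>p$. Applying the filter $\hat A$ to $\hat X(\Theta)$ gives
$$n\hat\Psi(\Theta,p)\preceq n\hat\Sigma_X(p)-\Delta,\qquad\Delta=\hat{\mathbf U}\Pi\hat s^\top+\hat s\Pi\hat{\mathbf U}^\top-\hat s\hat s^\top.$$
By (B.5) and (B.8), $\|\Delta\|=O_P(r\log N)$ and $\operatorname{tr}\Delta\ge W(\Theta)-o_P(r\log N)$. Concavity of $\log\det$ yields
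$$D(\Theta)\ge\operatorname{tr}\{\hat\Sigma_X(p)^{-1}\Delta\}\ge W(\Theta)-o_P(r\log N).\qquad\square$$

Finally, we express $\bar D$ through a likelihood ratio. For a real $d\times d$ polynomial $a$ of degree at most $p$ and a sequence $s$, put
$$Q(a,s)=\sum_{t>p}\|a(L)X_t-s_t\|^2,\qquad G(a,s)=\|\mathbf U\|^2-Q(a,s)+2n\log|\det a(0)|.$$
Call $(a,s)$ *admissible for* $\Theta$ if $s\in\mathcal S(\Theta)$, $Q(a,s)\le dn$, and $\|a(0)^{-1}\|_{\rm op}\le2$.

**Lemma B.7.** W.h.p., for every $\Theta$, the value $\bar D(\Theta)$ is at most the supremum of $G(a,s)$ over the admissible pairs.

*Proof.* W.h.p. $\hat\Sigma(\Theta,p)\preceq\mathbf U\mathbf U^\top/n\preceq2I$ for all $\Theta$. Let $\Sigma'=\hat\Sigma(\Theta,p)+\varepsilon I$ with $0<\varepsilon<1$. Multiplying the fitted filter and the fitted trigonometric term by $\Sigma'^{-1/2}$ gives an admissible pair. For this pair,
$$G\ge\|\mathbf U\|^2-dn-n\log\det\Sigma'\ge n\log\det(\mathbf U\mathbf U^\top/n)-n\log\det\Sigma'.$$
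Use $\hat\Sigma_X(p)\preceq\mathbf U\mathbf U^\top/n$ and let $\varepsilon\to0$. □

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.3

For $r\le\sqrt N$ we have $\Lambda(r)=2r\log(N/r)\ge r\log N$, and the theorem follows from Lemmas B.5 and B.6. From now on let $\sqrt N\le r\le\rho N$, so that $p\log N=o(r)$.

Define the convex function
$$\Phi(m)=2Np\log\sec\frac{\pi m}{2N}.$$
The second term in (3.1) is $d\Phi(2r)$, which is at least $\pi^2dpr^2/N$. Considering separately $r\le N/\sqrt p$ and $r>N/\sqrt p$, we see that
$$\Lambda(r)/r\ge\min\{\log p,\sqrt p\}\to\infty.\tag{C.1}$$
Errors of order $r$ are therefore negligible.

Fix a small $\varepsilon>0$ with $(2+3\varepsilon)\rho<1$. Constants $C$ and $O_P$ bounds may depend on $\varepsilon$, while $C_\rho$ depends only on $\rho$.

### Lower bound

By (B.4), $\sum_k\eta_k\eta_k^*=n\hat\Sigma_X(p)+O_P(p)$. Taking $a=A$ in (A.1) and using concavity of $\log\det$, we get
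$$D_r\ge(1-o_P(1))W_r-O_P(p).$$
By Lemma B.5 and (C.1), $D_r\ge2r\log(N/r)-o_P(\Lambda(r))$ uniformly.

Next apply Proposition 2.2 with $\gamma=(1-\varepsilon)\pi r/N$. For $r<k\le N/2$, the weight in that proposition is at most $1+Cr^2/k^2$. The strong law and Lemma B.4 give
$$\max_{m\le N/2}\frac1m\sum_{k=1}^m\|\eta_k\|^2=O_P(1).$$
Summing over dyadic blocks, we obtain $r^2\sum_{r<k\le N/2}\|\eta_k\|^2/k^2=O_P(r)$. Hence, uniformly in $r$ and in $\Theta^{(r)}\subset\Theta\subset\mathbb F_N$,
$$\hat\Psi(\Theta,p)\preceq(\cos\gamma)^{2(p-p_0)}\{1+O_P(r/N)\}\,\hat\Sigma_X(p).$$
Moreover, $\log\sec\gamma\ge(1-C_\rho\varepsilon)\log\sec(\pi r/N)$. Since $\varepsilon$ is arbitrary, every eigenvalue $\nu$ of $\hat\Sigma_X(p)^{-1}\hat\Psi(\Theta,p)$ satisfies, uniformly,
$$-n\log\nu\ge\Phi(2r)-o_P(\Lambda(r)).\tag{C.2}$$
Summing over the eigenvalues and combining the two bounds gives $D_r\ge(1-o_P(1))\Lambda(r)$.

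### Upper bound

By Lemmas B.4 and B.7, it suffices to bound $G(a,s)$ under $P^\circ$. The bound must hold simultaneously for all $r$, all $\Theta\subset\mathbb F_N$ with $|\Theta|=r$, and all admissible pairs.

Let $E$ be $E(\Theta)$, together with $N/2$ if $N$ is even, so that $|E|\le2r+2$. W.h.p., $\sum_k\|\xi_k\|^2\le N^2$, and $\|\eta_k\|^2\le\log N$ for $k\in\{0,N/2\}$. We use these bounds in the pathwise estimates below.

*Step 1: passage to the frequency domain.* Reading time modulo $N$, put
$$b(z)=N^{-1/2}\sum_{t=1}^p\{a(L)X_t-s_t\}z^t.$$
Consider the sequence equal to $a(L)X_t-s_t$ for $t>p$ and to zero for $t\le p$. Its DFT at $k\notin E$ is $a(z_k)\xi_k-b(z_k)$. Therefore
$$\sum_{k\notin E}\|a(z_k)\xi_k-b(z_k)\|^2\le Q(a,s)\le dn.$$

Round the coefficients of $a$ and $b$ to multiples of $N^{-4}$. Call the results $\tilde a,\tilde b$, and write $\tilde a_k,\tilde b_k$ for their values at $z_k$. The rounding error on the circle is at most $N^{-3}$. The last sum thus changes by at most one, and on the circle
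$$a^*a\preceq(1+N^{-1})(\tilde a^*\tilde a+\delta I),\qquad\delta=N^{-2}.$$
Jensen's inequality for $\det a$, followed by Lemma B.1 with $F=\tilde a^*\tilde a/\delta$, gives
$$2n\log|\det a(0)|\le\sum_k\log\det(\tilde a_k^*\tilde a_k+\delta I)+2dp\log N+d.$$

Define
$$\lambda_k=\log\det(\tilde a_k^*\tilde a_k+\delta I)-2\log|\det A(z_k)|,$$
$$\ell_k=\|\eta_k\|^2+\lambda_k-\|\tilde a_k\xi_k-\tilde b_k\|^2-\delta\|\xi_k\|^2.$$
Since $\|\mathbf U\|^2\le\sum_k\|\eta_k\|^2$ and $J_N\to1$,
$$G(a,s)\le\sum_{k\notin E}\ell_k+\sum_{k\in E}(\|\eta_k\|^2+\lambda_k)+Cp\log N.\tag{C.3}$$

*Step 2: exponential moments at one frequency.* In this step the rounded pair is fixed and nonrandom, and $0<k<N/2$. Put
$$F=\|\tilde a\|^2+\|\tilde b\|^2,\qquad u=\log^+(F/M),\qquad u_k=u(z_k),\qquad K=\frac{4d+1}{\varepsilon},$$
where the constant $M\ge1$ is chosen below. With $C_0$ depending only on $A$, we have at every frequency
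$$\lambda_k\le d\log(1+F(z_k))+C_0\le du_k+d\log(2M)+C_0.\tag{C.4}$$

Suppose first that $u_k=0$. The density of $\xi_k$ is $\pi^{-d}|\det A(z_k)|^2e^{-\|A(z_k)\xi\|^2}$, so Gaussian integration gives $\mathbb E^\circ e^{\ell_k}\le1$. Set
$$Z_k=\max\{\ell_k,\ \|\eta_k\|^2-y\},\qquad y=\frac{\log(N/r)}{1-\varepsilon}.$$
Then
$$\mathbb E^\circ e^{(1-\varepsilon)Z_k}\le1+\varepsilon^{-d}r/N.\tag{C.5}$$

Suppose next that $u_k>0$. A circular complex normal variable $\zeta$ with mean $\zeta_0$ and variance $\sigma^2$ satisfies, for $x>0$,
$$\mathbb Ee^{-x|\zeta|^2}=\frac1{1+x\sigma^2}\exp\Big(-\frac{x|\zeta_0|^2}{1+x\sigma^2}\Big)\le\frac1{1+x\,\mathbb E|\zeta|^2}.$$
Some coordinate of $\tilde a_k\xi_k-\tilde b_k$ has second moment at least $cF(z_k)$. Put $\vartheta=1/\{4(d+K)\}$. The Cauchy–Schwarz inequality and the first bound in (C.4) give
$$\mathbb E^\circ e^{\vartheta(\ell_k+Ku_k)}\le\frac{e^{\vartheta C_0}}{(1-2\vartheta)^{d/2}}\cdot\frac{(1+F(z_k))^{1/4}}{(1+c\vartheta F(z_k))^{1/2}}.$$
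Choose $M$ so that this is at most $1/2$ whenever $F(z_k)>M$. Choose a constant $y_0$ with $\mathbb E^\circ e^{\vartheta(\|\eta_k\|^2-y_0)}\le1/2$, and set
$$Z_k=\max\{\ell_k+Ku_k,\ \|\eta_k\|^2-y_0\}.$$
Then
$$\mathbb E^\circ e^{\vartheta Z_k}\le1.\tag{C.6}$$

*Step 3: a simultaneous bound.* For a fixed rounded pair, the $Z_k$ are independent and do not depend on $E$. Apply Markov's inequality separately to the two groups of frequencies. By (C.5) and (C.6),
$$P^\circ\Big(\sum_{0<k<N/2}Z_k>C(r+x)\Big)\le2e^{-x},\qquad x>0.$$
For an integer $j\ge1$, there are at most $\exp\{Cp(j+\log N)\}$ rounded pairs with $\max F\le e^j$. Take a union bound over these pairs, over $j$, and over $r$. W.h.p., for all rounded pairs and all $r$,
$$\sum_{0<k<N/2}Z_k\le Cr+Cp(\log N+\max u).$$

For $k\notin E$ we have $\ell_k\le Z_k-Ku_k$. For $k\in E$, we bound $\|\eta_k\|^2$ by $Z_k+y$ if $u_k=0$ and by $Z_k+y_0$ otherwise. The terms at $k$ and $-k$ coincide, and the frequencies $0$ and $N/2$ were bounded at the outset. Let
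$$m=\#\{k\in E:u_k>0\}.$$
Then (C.3) and (C.4) yield
$$G(a,s)\le(2r+2-m)y+d\sum_{k\in E}u_k-K\sum_{k\notin E}u_k+Cr+Cp\max u.\tag{C.7}$$

*Step 4: the capacity bound.* Let $v\ge0$ be the smallest number such that $\#\{k:u_k>v\}\le m+\varepsilon r$. If $v>0$, more than $m+\varepsilon r$ indices satisfy $u_k\ge v$, and at most $m$ of them lie in $E$. Thus, in all cases,
$$\sum_{k\notin E}u_k\ge\varepsilon rv.$$

Apply Lemma B.2 to $Fe^{-v}/M$. Since $p\le\varepsilon r$, (B.3) gives
$$N\int(u-v)^+\le\Phi(m+2\varepsilon r)\le Cpr^2/N.$$
Then (B.1) with $\sigma=r/N$ gives $\max u\le v+Cpr/N$, and (B.2) gives
$$\sum_{k\in E}u_k\le mv+\Phi(m+2\varepsilon r)+Cp^2r/N.$$

Substitute these bounds into (C.7). Since $m\le4r$, the coefficient of $v$ is $dm-K\varepsilon r+Cp\le-r+Cp<0$. As $p^2/N\to0$, we obtain
$$G(a,s)\le(2r+2-m)y+d\Phi(m+2\varepsilon r)+Cr.$$
The right side is convex in $m\in[0,2r+2]$, so it is largest at an endpoint. We have
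$$\Phi(2\varepsilon r)\le\varepsilon\Phi(2r),\qquad\Phi(2r+2+2\varepsilon r)\le(1+C_\rho\varepsilon)\Phi(2r).$$
Both endpoint values are therefore at most $(1+C_\rho\varepsilon)\Lambda(r)+Cr$. By (C.1), and since $\varepsilon$ is arbitrary, $\bar D_r\le(1+o_P(1))\Lambda(r)$ uniformly. Together with $D_r\le\bar D_r$, this proves Theorem 3.2. □

*Proof of Corollary 3.3.* Here $\Lambda(r)=d\Phi(2r)$, which forces $r\ge\sqrt N$. By (C.2), each of the $d$ numbers $-n\log\nu$ is at least $(1-o_P(1))\Phi(2r)$. By Theorem 3.2, their sum is at most $(1+o_P(1))d\Phi(2r)$. Hence each equals $(1+o_P(1))\Phi(2r)$. □

## Appendix D. Proof of Theorem 3.4

Lemma B.6 covers $r\le\sqrt N$. Let $\sqrt N\le r\le N/5$, and work under $P$.

First fix a nonrandom pair $(a,s)$ with $a(0)$ invertible. The variable $e^{G(a,s)/2}$ is a ratio of conditional densities given $X_1,\dots,X_p$. Hence
$$\mathbb Ee^{G(a,s)/2}=1.\tag{D.1}$$

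The vector $(a(L)X_t-s_t)_{t>p}$ is Gaussian. Its covariance $T$ is block Toeplitz with symbol $aA^{-1}(A^{-1})^*a^*\succeq c\,aa^*$. Put $h(a)=\int\log^+(\|a\|^2/N^2)$. By (F1) and the inequality $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
$$\mathbb Ee^{-Q(a,s)/(2N)}\le\det(I+T/N)^{-1/2}\le e^{-nh(a)/2}.\tag{D.2}$$

Now let $(a,s)$ be admissible for some $\Theta$ with $|\Theta|=r$. Round $a$ to $\tilde a$ as in Appendix C, and let $j\ge1$ be the smallest integer with $\max\|\tilde a\|^2\le e^j$. W.h.p. $\sum_t\|X_t\|^2\le N^2$, and admissibility then gives $\|(s_t)_{t>p}\|\le3Ne^{j/2}$.

By Lemma B.3, we can replace $s$ by a point $\tilde s$ of a fixed net within distance $1/N$. These replacements change $Q$ and $G$ by $O(1)$; for the determinant we use $\|a(0)^{-1}\|_{\rm op}\le2$. Since $p\le r$, there are at most $\exp\{Cr(j+\log N)\}$ possible pairs $(\tilde a,\tilde s)$ for given $r$ and $j$.

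Apply Markov's inequality to (D.1) and (D.2), and take a union bound over the pairs, $j$ and $r$. Since $Q(\tilde a,\tilde s)/N\le d+1$, there is a constant $C_1$ such that w.h.p. every admissible pair satisfies
$$G(a,s)\le C_1r(j+\log N),\qquad Nh(\tilde a)\le C_1r(j+\log N).$$

If $r\le N/(2C_1)$, apply (B.1) to $\|\tilde a\|^2/N^2$ with $\sigma=2C_1r/N$. This gives
$$j-1\le2\log N+\frac{4C_1pr}N+\frac{j+\log N}2.$$
Hence $j\le C(\log N+pr/N)$, and $G(a,s)\le C(r\log N+pr^2/N)$. Lemma B.7 completes the proof. □

## Appendix E. Proof of Theorem 4.1

We again take $\Xi=I_d$. Let $\Theta_0$ be the set of true frequencies. The symbols $D$, $\bar D$ and $W$ continue to refer to the noise $X_t$ alone. Let $D^Y(\Theta)$ and $D^Y_r$ be the corresponding reductions computed from $Y_t$, with either matrix. Then $\hat r$ maximizes
$$D_r^Y-\kappa_Nr\log N,\qquad\kappa_N=\kappa n/N\to\kappa.$$

If $\Theta\supset\Theta_0$, the matrices computed from $Y_t$ equal those computed from $X_t$. For general $\Theta$, (2.1) and the monotonicity of $\hat\Sigma(\Theta,p)$ in $\Theta$ give
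$$D^Y(\Theta)\le\bar D(\Theta\cup\Theta_0),\qquad D^Y_r\le\bar D_{r+r_0}.\tag{E.1}$$

*Step 1: omitting a true frequency.* Let $r$ be fixed, and let $\Theta\subset\mathbb F_N$ with $|\Theta|=r$ omit some $\theta_j=2\pi k/N$. We use the notation of Lemma B.6 for the set $\Theta\cup\Theta_0$.

Let $a$ be the filter of the joint fit to $Y_t$ with frequencies $\Theta$, and let $B$ be the coefficient matrix of $a-\hat A$. The residual matrix of this fit is
$$\hat{\mathbf U}+V,\qquad V=B\mathbf X(p)+s',\qquad s'\in\mathcal S(\Theta\cup\Theta_0).$$
Since $\theta_j\notin\Theta$, the DFT of $s'$ at $k$ is $\tfrac12\sqrt N\,a(z_k)(\alpha_j-\mathrm i\beta_j)$. By (B.4), (B.5) and (B.7), w.h.p.,
$$\|V\|^2\ge cN\{\|B\|^2+\|a(z_k)(\alpha_j-\mathrm i\beta_j)\|^2\},$$
$$\|a(z_k)(\alpha_j-\mathrm i\beta_j)\|\ge c-C\sqrt p\,\|B\|.$$
Together these give $\|V\|^2\ge cN/p$.

The matrix $(\hat{\mathbf U}+V)(\hat{\mathbf U}+V)^\top$ exceeds $n\hat\Sigma(\Theta\cup\Theta_0,p)$ by
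$$(\hat{\mathbf U}\Pi'+V)(\hat{\mathbf U}\Pi'+V)^\top.$$
By (B.6), $\|\hat{\mathbf U}\Pi'\|^2=O_P(\log N)$, so this excess has trace at least $cN/p$. Use $\det(I+B')\ge1+\operatorname{tr}B'$ for $B'\succeq0$, together with $\bar D(\Theta\cup\Theta_0)=O_P(\log N)$. We conclude that $D^Y(\Theta)\le-cN/p$ w.h.p., uniformly over such $\Theta$.

*Step 2: bounded $r$.* We have $W(\Theta_0)=O_P(1)$ and $N/p\gg\log N$. Step 1 and Lemmas B.5 and B.6 therefore give, for each fixed $r$,
$$\frac{D^Y_r}{\log N}\to\begin{cases}-\infty,&r<r_0,\\2(r-r_0),&r\ge r_0,\end{cases}\qquad\text{in probability}.\tag{E.2}$$
If $\kappa<2$, the order $r_0+1$ is thus preferred to every smaller order w.h.p. This proves (ii).

*Step 3: proof of (i).* Fix a large integer $r_1>r_0$. By (E.1), Theorem 3.2 and $R=o(N)$, uniformly in $r_1<r\le R$,
$$D_r^Y\le(1+r_0/r_1)^2\{\max(2,\tau)+o_P(1)\}\,r\log N.$$
If $\kappa>\max\{2,\tau\}$ and $r_1$ is large enough, all these orders are inferior to $r_0$ w.h.p. By (E.2), so are the orders $r\le r_1$ with $r\ne r_0$.

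*Step 4: proof of (iii).* Here $R/\sqrt N\to\infty$ and $\tau_N>2$ eventually. By (E.1) and Theorem 3.2, uniformly in $r\le R$,
$$D^Y_r-\kappa_Nr\log N\le(\tau_N-\kappa)r\log N+o_P(\tau_NR\log N).$$
Choose a set of $R$ Fourier frequencies containing $\Theta_0\cup\Theta^{(R-r_0)}$. By (C.2),
$$D^Y_R-\kappa_NR\log N\ge(\tau_N-\kappa)R\log N-o_P(\tau_NR\log N).$$
Since $(\tau_N-\kappa)/\tau_N$ is bounded away from zero, these inequalities force $\hat r/R\to1$ in probability. □
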